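# A Sharp Block-Size Law for Blockwise Left–Right Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The NABLA$(k_1,k_2)$ optimizer of Li and Yuan keeps only the diagonal blocks of Shampoo's two factors, and its published guarantee is the same for every block size. We determine how the worst-case rate depends on the blocks, for all shapes, block sizes and exponents $p+q=1/2$. For an $n\times n$ parameter with blocks of size $k$, the default exponents and small damping, the optimal nuclear-norm stationarity rate under spectral smoothness is slower than that of spectral descent by a factor of order
$$\Gamma=\sqrt{n/k}\;\prod_{j\ge1}\min\{n,(n/k)^j\}^{3^{-j-1}}.$$
The exponent of $n/k$ rises from $2/3$ to $3/4$ through infinitely many regimes, whereas a one-sided preconditioner with the same blocks has exponent $1/2$. The upper bound allows momentum, moving averages and gradient errors. The matching lower bound holds for every gradient-dependent stepsize and averaging rule, including NABLA's closed-loop rule. Even with optimally tuned damping, the default method improves on the guarantee of gradient descent only when $k\gg n^{3/11}$.

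## 1 Introduction

We study the nonconvex matrix problem
$$\min_{X\in\mathbb R^{m\times n}}f(X),$$
given approximate gradients $G_t$. The aim is to make the nuclear norm of the true gradient small.

Shampoo multiplies the gradient on both sides by inverse powers of its Gram matrices. Without averaging, this produces the polar factor, which is the steepest direction for the spectral norm and the direction used by Muon. NABLA (Li and Yuan, 2026) saves memory by keeping only diagonal blocks of the Gram matrices. Its analysis uses only bounds on the eigenvalues and increments of the factors, so the block sizes never enter the rate. We ask how much of the spectral geometry a block of size $k$ retains.

The difficulty is that the two truncated factors interact. A row can be scaled down because of one large entry, while that entry contributes little descent because its column is also scaled down. The cause of the column scaling can be hidden in the same way, and so on. The block sizes limit the branching of this cascade, and the dimension limits its depth.

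**Table 1.** Sharp slowdown relative to spectral descent for an $n\times n$ parameter, with $k_1=k_2=k$.

| Preconditioner | Exponents | Factor memory | Slowdown |
|---|---|---|---|
| Full, $k=n$ | any $p+q=1/2$ | $O(n^2)$ | $1$ |
| One-sided blocks | $(1/2,0)$ | $nk$ | $(n/k)^{1/2}$ |
| Two-sided, $k=1$ | $(1/4,1/4)$ | $2n$ | $n^{2/3}$ |
| Two-sided, $k\le\sqrt n$ | $(1/4,1/4)$ | $2nk$ | $n^{2/3}k^{-11/18}$ |
| Two-sided, $k=n^{1-1/j}$, $j\in\mathbb N$ | $(1/4,1/4)$ | $2nk$ | $(n/k)^{(3-3^{-j})/4}$ |

The paper makes three contributions.

- We compute, up to a universal constant, the worst-case loss of the NABLA direction relative to the polar factor (Theorem 1). The main step is a nuclear-norm inequality with constant one and no logarithmic factors.
- We prove that the same quantity governs convergence, through matching upper and lower bounds (Theorem 2). For equal block counts we also optimize over the damping (Theorem 3).
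- We show that for square matrices with equal blocks, the extra cost of the second factor disappears on average when the gradient is randomly oriented (Theorem 4).

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 defines the block-size law, and Section 5 states the guarantees. Section 6 gives examples and limitations, and Section 7 concludes.

## 2 Related Work

Spectral methods provide our benchmark. Bernstein and Newhouse (2024) identified memoryless Shampoo with spectral steepest descent, which underlies Muon (Jordan et al., 2024). Under spectral smoothness and exact gradients, this method has a dimension-free nuclear-norm rate (Kovalev, 2025).

One-sided and tiled methods are steepest directions for other norms. Khaled et al. (2025) show that orthogonalizing an $r\times c$ grid of tiles separately loses at most $\sqrt{rc}$. Taking $c=1$ gives the memoryless one-sided upper bound in Table 1. Deng et al. (2026) analyze row normalization, and Xie et al. (2025) treat preconditioners drawn from a matrix algebra. Zhang and Lin (2026) prove an iteration lower bound, linear in the number of rows, for row-normalized variants of Muon. Their objective uses tent functions centered at the iterates, and we use that device to turn a hard gradient into a hard objective. Our hard gradients are different and give the superlinear iteration factor $n^{4/3}$ for NABLA$(1,1)$.

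Two-sided methods have mostly been analyzed with full factors. Gupta et al. (2018) prove regret bounds for Shampoo, and Sarkar et al. (2026) study tracking. Li, Dong and Lin (2026) obtain a stochastic nuclear-norm rate with factor $\sqrt{m+n}$, under Frobenius smoothness and a lower bound on the damped factors. They and Eschenhagen et al. (2026) factor the update through the polar factor, as we do in Lemma 1(b). Li and Yuan (2026) allow arbitrary blocks but state a block-independent rate. To our knowledge, no earlier result determines the block-size dependence when both exponents are positive.

## 3 Preliminaries

We write $\|\cdot\|_{\rm sp}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The map $\mathcal P_k$ keeps the consecutive $k\times k$ diagonal blocks of a square matrix and zeroes the rest. Throughout, $m,n\ge2$, $k_1\mid m$, $k_2\mid n$, and
$$a=m/k_1,\qquad b=n/k_2,\qquad d=\min\{m,n\},\qquad p,q\ge0,\quad p+q=\tfrac12 .$$

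Negative powers of singular factors are taken on their ranges. In our proofs they act only on matrices supported on those ranges. Hence inequalities for fixed matrices extend from damping $\varepsilon>0$ to $\varepsilon=0$ by continuity.

**Assumption 1 (Initial Gap).** $f(X_1)-\inf f\le\Delta$.

**Assumption 2 (Spectral Smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le\ell\|X-Y\|_{\rm sp}$ for all $X,Y$.

**Assumption 3 (Gradient Error).** $\mathbb E\|G_t-\nabla f(X_t)\|_*\le\sigma$ for all $t$. The error may be biased.

Assumption 2 implies Frobenius smoothness with constant $\ell$. Conversely, Frobenius smoothness with constant $\ell_F$ implies Assumption 2 with $\ell=d\ell_F$.

## 4 The Block-Size Law

### 4.1 The Iteration and Its Direction

Starting from $M_0=0$, $L_0=0$ and $R_0=0$, NABLA performs
$$
\begin{aligned}
M_t&=(1-\alpha)M_{t-1}+\alpha G_t,\\
L_t&=(1-\beta_t)L_{t-1}+\beta_t\mathcal P_{k_1}(G_tG_t^\top),\\
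R_t&=(1-\beta_t)R_{t-1}+\beta_t\mathcal P_{k_2}(G_t^\top G_t),\\
X_{t+1}&=X_t-\theta\gamma_t\mathcal Q_t(M_t),\qquad \mathcal Q_t(M)=(L_t+\varepsilon I)^{-p}M(R_t+\varepsilon I)^{-q}.
\end{aligned}
$$

A *scalar rule* consists of $\theta>0$, $\alpha\in(0,1]$, and deterministic functions $\beta_t\in[0,1]$ and $\gamma_t\ge0$ of $G_1,\dots,G_t$, with $\beta_1=1$. It may depend on $\ell,\Delta,\sigma$ and the horizon $T$. The closed-loop rule of Li and Yuan is one example. It takes $\gamma_0=1$, $\beta_t=\gamma_{t-1}$ and $\gamma_t^2=(1+\mathbb M_t/t)/(1+\mathbb M_t)$, where $\mathbb M_t=\sum_{i\le t}\|M_i\|_F^2$.

For a single gradient $G\ne0$, define
$$D_\varepsilon(G)=(\mathcal P_{k_1}(GG^\top)+\varepsilon I)^{-p}\,G\,(\mathcal P_{k_2}(G^\top G)+\varepsilon I)^{-q},\qquad \Phi_\varepsilon(G)=\langle G,D_\varepsilon(G)\rangle .$$
The *distortion*
$$\delta(G)=\frac{\|G\|_*\,\|D_0(G)\|_{\rm sp}}{\Phi_0(G)}\ge1$$
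compares the first-order decrease along the polar factor with that along $D_0(G)$, for steps of equal spectral norm.

### 4.2 The Slowdown Factor

Put $\lambda=2q/(1+2q)$ and $\kappa=2p/(1+2p)$. Both lie in $[0,1/2]$. For $x\ge1$, with $0^0=1$, let
$$U(x)=\prod_{j\ge1}\min\{x,n_j\}^{e_j-e_{j+1}},\qquad n_j=a^{\lceil j/2\rceil}b^{\lfloor j/2\rfloor},\quad e_j=\lambda^{\lceil j/2\rceil}\kappa^{\lfloor j/2\rfloor}.$$
Define $V$ by exchanging $(a,\lambda)$ with $(b,\kappa)$. Our results are stated in terms of
$$\boxed{\;\Lambda=a^pb^q,\qquad K=U(d)^pV(d)^q,\qquad \Gamma=\Lambda K.\;}$$
The factor $\Lambda$ measures how long the step can be. The factor $K$ measures how much alignment with the gradient can be lost. It equals $1$ when $pq=0$ or $a=b=1$.

## 5 Convergence Guarantees

We begin with the length of the step.

**Lemma 1 (Preliminary Bounds; proof in Appendix B.1).** Let $L,R\succ0$.

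(a) $S\preceq a\,\mathcal P_{k_1}(S)$ for every $m\times m$ matrix $S\succeq0$, and likewise on the right with $b$.

(b) If $\mathcal P_{k_1}(MM^\top)\preceq cL$ and $\mathcal P_{k_2}(M^\top M)\preceq cR$, then $\|L^{-p}MR^{-q}\|_{\rm sp}\le\sqrt c\,\Lambda$.

(c) $\langle G,L^{-p}GR^{-q}\rangle$ is nonincreasing in $L$ and in $R$ for the Loewner order.

The next lemma is the main upper estimate. The matrices $E_\tau$ will account for older gradients in the moving averages.

**Lemma 2 (Alignment Inequality; proof in Appendix B.2).** Given $G$ and finitely many $E_\tau$ in $\mathbb R^{m\times n}$, let
$$L=\mathcal P_{k_1}\Big(GG^\top+\sum_\tau E_\tau E_\tau^\top\Big)+\varepsilon I,\qquad R=\mathcal P_{k_2}\Big(G^\top G+\sum_\tau E_\tau^\top E_\tau\Big)+\varepsilon I .$$
Then
$$\|G\|_*\le K\Big(\langle G,L^{-p}GR^{-q}\rangle+\Lambda\sum_\tau\|E_\tau\|_*+d\sqrt\varepsilon\Big).$$

In particular, $\|G\|_*\le K\Phi_0(G)$. A sparse matrix built from two forests shows that $K$ has the right order. List the rows cyclically through the blocks, so that any $a$ consecutive rows lie in distinct blocks, and list the columns likewise.

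**Lemma 3 (Cascade; proof in Appendix B.3).** There is $H\ne0$, supported on the first $\lfloor d/2\rfloor$ listed rows and columns, with $\|H\|_*\ge c_0K\Phi_0(H)$, where $c_0=1/3200$.

A single gradient can exhibit both losses.

**Lemma 4 (Hard Gradient; proof in Appendix B.4).** Let $c_1=c_0/9$. Suppose that $\rho>0$, $\varepsilon\ge0$ and $\Gamma'\ge1$ satisfy one of the following:

(i) $\varepsilon\max\{a,b\}\le64\rho^2$ and $\Gamma'\le\Gamma$;

(ii) $\varepsilon\min\{a,b\}\ge64\rho^2$ and $\Gamma'\le\sqrt d$.

Then there is $G=H+\rho Z$, where $Z$ has rank one and norm one and $H,Z$ occupy disjoint rows and columns, such that
$$\|H\|_*=c_1\Gamma'\rho,\qquad h:=\langle Z,D_\varepsilon(G)\rangle>0,\qquad \rho h\le\Phi_\varepsilon(G)\le2\rho h .$$

These lemmas determine the distortion.

**Theorem 1 (Sharp Distortion).** For all shapes, block sizes and exponents,
$$\tfrac{c_1}{2}\,\Gamma\le\sup_{G\ne0}\delta(G)\le\Gamma .$$

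*Proof.* Lemmas 1(b) and 2 give the upper bound. For the lower bound, apply Lemma 4(i) with $\varepsilon=0$ and $\Gamma'=\Gamma$, and use $\|G\|_*\ge\|H\|_*$ and $\|D_0(G)\|_{\rm sp}\ge h$. ∎

The same factor controls the whole iteration.

**Theorem 2 (Matching Rates; proof in Appendix B.5).** Let $\zeta=\sqrt{\ell\Delta/T}+\sigma$.

(a) Fix $\nu\in(0,\alpha]$. Suppose that $\beta_t\in[\nu,\alpha]$ for $t\ge2$, that $\gamma_t\in[\nu,1]$, and that $\theta=\Lambda^{-1}\sqrt{\Delta/(\ell T)}$. Under Assumptions 1–3, for every $\varepsilon\ge0$,
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_*\Big]\le C_\nu\big(\Gamma\zeta+Kd\sqrt\varepsilon\big),$$
where $C_\nu$ depends only on $\nu$.

(b) Suppose that $\Gamma\zeta\le\sqrt{\ell\Delta}$ and $\sqrt\varepsilon\le\zeta/\max\{m,n\}$. For every scalar rule, there is an instance with bounded gradients that satisfies Assumptions 1–3 and has
$$\min_{t\le T}\|\nabla f(X_t)\|_*\ge\tfrac{c_1}{8}\,\Gamma\zeta .$$

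In the regime of (b) we have $Kd\sqrt\varepsilon\le\Gamma\zeta$, so the optimal rate is $\Theta(\Gamma\zeta)$. The first condition in (b) only excludes the trivial regime, because $\|\nabla f(X_1)\|_*\le\sqrt{2\ell\Delta}$. With exact gradients, blocking therefore multiplies the iteration complexity by $\Theta(\Gamma^2)$.

Large damping turns the method into gradient descent. When the block counts are equal, no intermediate damping improves on both extremes.

**Theorem 3 (Optimal Damping; proof in Appendix B.6).** Let $a=b$, $\sigma=0$, $\Gamma_*=\min\{\Gamma,\sqrt d\}$ and $T\ge\Gamma_*^2$. With universal constants,
$$\inf_{\varepsilon\ge0,\ \text{scalar rules}}\ \sup_f\ \frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_*=\Theta\Big(\Gamma_*\sqrt{\ell\Delta/T}\Big),$$
where $f$ ranges over the objectives satisfying Assumptions 1 and 2.

Finally, in the square case the loss $K$ depends on how the gradient is oriented relative to the blocks.

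**Theorem 4 (Random Orientation; proof in Appendix B.7).** Let $m=n$ and $k_1=k_2=k$. For every $G\neq0$ and independent Haar orthogonal matrices $O_1,O_2$,
$$\mathbb E\,\Phi_0(O_1GO_2^\top)\ge\|G\|_*/168 .$$
Hence $\mathbb E[1/\delta(O_1GO_2^\top)]\ge\sqrt{k/n}/168$.

## 6 Examples and Scope

### 6.1 Default Exponents

For $m=n$, $k_1=k_2=k$ and $p=q=1/4$, we have $\lambda=\kappa=1/3$, which gives the formula in the abstract. When $k\le\sqrt n$, it reduces to $n^{2/3}k^{-11/18}$. Since $\Gamma$ decreases in $k$, we have $\Gamma\le\sqrt n$ exactly when $k\ge n^{3/11}$. By Theorem 3, smaller blocks improve on the factor $\sqrt n$ of gradient descent by at most a constant, however the scalars and the damping are tuned.

For $k=1$ the loss of alignment can be checked by hand. With $N=n-1$, take
$$H=\begin{pmatrix}N^{2/3}&\mathbf 1^\top\\ \mathbf 1&N^{-1/6}I_N\end{pmatrix}.$$
The first row and column have norm at least $N^{2/3}$, and all others have norm at least $1$. Thus $\Phi_0(H)\le4N^{2/3}$, while $\|H\|_*\ge N^{5/6}$.

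### 6.2 Other Configurations

NABLA$(1,1)$ has $\Gamma=m^pn^qd^{3pq/(1+2pq)}$. For $m\ge n$, a full right factor alone has $\Gamma=1$. Pairing it with a diagonal left factor at $p=q=1/4$ raises $\Gamma$ to $m^{1/4}n^{1/9}$.

In general $\Gamma\ge\sqrt{\min\{a,b\}}$. Equality holds when the whole exponent is placed on the side with fewer blocks, so this choice is worst-case optimal at small damping.

For full blocks and exact gradients, Theorem 2(a) gives the rate $O(\sqrt{d\,\ell_F\Delta/T})$ under Frobenius smoothness, even at $\varepsilon=0$. In this noiseless case it replaces the factor $\sqrt{m+n}$ of Li, Dong and Lin by $\sqrt{\min\{m,n\}}$.

### 6.3 Limits of the Results

The bounds are worst-case, and the constants are not optimized. Since $K\le d^{1/6}$, the extra loss is moderate at current layer widths. We ran no experiments, and the results do not conflict with the advantage of NABLA$(1,1)$ that Li and Yuan observe on C4.

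The lower bound covers their closed-loop rule as published. The upper bound needs a tuned $\theta$ and coefficients clipped to the stated intervals. The term $\Gamma\sigma$ is sharp for possibly biased errors, but we do not determine the rate for unbiased noise with growing averaging windows. Optimal damping for $a\ne b$ also remains open.

## 7 Conclusion

The block sizes of a left–right preconditioner enter its worst-case rate through one explicit factor, $\Gamma=\Lambda K$. The step-length factor $\Lambda$ is already present in one-sided methods. The alignment factor $K$ comes from the interaction of the two sides, and no scalar feedback rule removes it.

# Appendix

Appendix A records auxiliary facts, and Appendix B proves the results of Section 5.

## A Supporting Lemmas

We use two classical inequalities.

- **Löwner–Heinz** (Bhatia, 1997, Chapter V). If $0\preceq A\preceq B$ and $s\in[0,1]$, then $A^s\preceq B^s$.
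- **Horn** (Horn and Johnson, 1991, Section 3.3). With singular values in decreasing order, $\|ABC\|_*\le\sum_i\sigma_i(A)\sigma_i(B)\sigma_i(C)$.

**Lemma 5 (Properties of $U$ and $V$).** The following statements, and their counterparts for $V$, hold for $x\ge1$.

(a) $1\le U(x)\le x^\lambda$, and $U(x)=(\mu V(x/\mu))^\lambda$ with $\mu=\min\{x,a\}$.

(b) $U(x)^pV(x)^q\le U(x)$.

(c) If $U'$ is defined from $a'\ge\max\{1,a/2\}$ and $b'\ge\max\{1,b/2\}$, and $x'\ge\max\{1,x/40\}$, then $U'(x')\ge U(x)/160$.

*Proof.* Let $\tilde n_j,\tilde e_j$ be the sequences defining $V$. Then $n_{j+1}=a\tilde n_j$ and $e_{j+1}=\lambda\tilde e_j$.

(a) The exponents in $U$ are nonnegative and sum to $\lambda$, which gives the bounds. The identity follows from $\min\{x,n_1\}=\mu$ and $\min\{x,n_{j+1}\}=\mu\min\{x/\mu,\tilde n_j\}$.

(b) Since $\tilde n_j\le n_{j+1}$, we have $V^\lambda\le U$. Also $q=\lambda(1-p)$, so $V^q\le U^{1-p}$.

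(c) The $j$th base shrinks by a factor of at most $40\cdot2^j$, and its exponent is at most $2^{-j}$. Finally, $\prod_{j\ge1}(40\cdot2^j)^{2^{-j}}=160$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

**Part (a).** Split $x$ into its block components $x_I$. Then $\|S^{1/2}x\|^2\le a\sum_I\|S^{1/2}x_I\|^2$.

**Part (b).** Write $M=(MM^\top)^pO(M^\top M)^q$, where $O$ is the polar factor. Part (a) and Löwner–Heinz give $(MM^\top)^{2p}\preceq(acL)^{2p}$. Hence $\|L^{-p}(MM^\top)^p\|_{\rm sp}\le(ac)^p$. The right side contributes $(bc)^q$ in the same way.

**Part (c).** The expression equals $\operatorname{tr}(L^{-p}\,GR^{-q}G^\top)$, and $L\mapsto L^{-p}$ reverses the Loewner order. The argument for $R$ is symmetric. ∎

### B.2 Proof of Lemma 2

Assume $\varepsilon>0$. Put
$$\Phi=\langle G,L^{-p}GR^{-q}\rangle,\qquad e=\sum_\tau\|E_\tau\|_*,\qquad y=\Lambda e+d\sqrt\varepsilon .$$
Block-diagonal orthogonal changes of basis preserve the statement, so we may assume $L=\operatorname{diag}(r_i^2)$ and $R=\operatorname{diag}(c_j^2)$. Let $W=L^{-1/2}G$. Each of $W$ and $L^{-1/2}E_\tau$ has rows of norm at most $1$, and has spectral norm at most $\sqrt a$ by Lemma 1(a). Moreover,
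$$\Phi=\sum_{i,j}W_{ij}^2\,r_i^{1+2q}c_j^{-2q}.$$

For real $x\in[1,d]$, let $A(x)$ be the maximum of $\sum_i\vartheta_ir_i$ over $\vartheta\in[0,1]^m$ with $\sum_i\vartheta_i\le x$. Define $B(x)$ from the $c_j$ in the same way.

**Step 1: a recursion.** Fix $x$ and a feasible $\vartheta$, and put $\mu=\min\{x,a\}$. The diagonal of $L$ gives
$$\sum_i\vartheta_ir_i=\sum_{i,j}\vartheta_iW_{ij}^2r_i+\sum_\tau\big\langle\operatorname{diag}(\vartheta)L^{-1/2}E_\tau,E_\tau\big\rangle+\varepsilon\sum_i\frac{\vartheta_i}{r_i}.$$
The last term is at most $d\sqrt\varepsilon$. The matrix $\operatorname{diag}(\vartheta)L^{-1/2}E_\tau$ has spectral norm at most $\sqrt a$ and Frobenius norm at most $\sqrt x$. The middle term is therefore at most $\sqrt\mu\,e$.

Since $(1+2q)(1-\lambda)=1$ and $2q(1-\lambda)=\lambda$, Hölder's inequality bounds the first term by
$$\Phi^{1-\lambda}\Big(\sum_j\omega_jc_j\Big)^\lambda,\qquad \omega_j=\sum_i\vartheta_iW_{ij}^2 .$$
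We have $\sum_j\omega_j\le x$ and $\omega_j\le\mu$. Thus $\omega/\mu$ is feasible for $B(x/\mu)$, and
$$A(x)\le\Phi^{1-\lambda}\big(\mu B(x/\mu)\big)^\lambda+\sqrt\mu\,e+d\sqrt\varepsilon. \tag{1}$$

**Step 2: solving it.** Let $S=\sup_{x\in[1,d]}\max\{A(x)/U(x),B(x)/V(x)\}$, which is finite. As $q\le\lambda$, Lemma 5(a) gives $\sqrt\mu\le a^p\mu^\lambda\le\Lambda U(x)$. By (1), Lemma 5(a) and Young's inequality,
$$A(x)/U(x)\le\Phi^{1-\lambda}S^\lambda+y\le(1-\lambda)\Phi+\lambda S+y .$$
The same bound holds for $B/V$ with $\kappa$ in place of $\lambda$. Hence $S\le(1-s)\Phi+sS+y$ for some $s\le1/2$, and so $S\le\Phi+2y$.

**Step 3: the nuclear norm.** Write $G=L^{p/2}FR^{q/2}$, so that $\|F\|_F^2=\Phi$. Apply Horn's inequality, whose sum has $d$ terms, and then Hölder's inequality with weights $p,\frac12,q$. This gives
$$\|G\|_*\le A(d)^p\,\Phi^{1/2}B(d)^q\le K\sqrt{\Phi(\Phi+2y)}\le K(\Phi+y).\qquad∎$$

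### B.3 Proof of Lemma 3

If $d<20$, then $K\le d^{1/4}<3$, and a matrix with one nonzero entry suffices. Assume $d\ge20$.

Let $N$, $a'$ and $b'$ be the largest powers of two not exceeding $d/20$, $\max\{1,a-1\}$ and $\max\{1,b-1\}$, respectively. Let $U',V'$ correspond to $(a',b')$. By Lemma 5(c),
$$K':=U'(N)^pV'(N)^q\ge K/13 .$$

**Step 1: levels and weights.** Put $N_0=N$ and $N_{j+1}=N_j/\mu_j$, where
$$(\mu_j,\bar u_j,s_j)=\begin{cases}(\min\{N_j,a'\},\,U'(N_j),\,\lambda),&j\text{ even},\\ (\min\{N_j,b'\},\,V'(N_j),\,\kappa),&j\text{ odd}.\end{cases}$$
All $N_j$ are powers of two. Lemma 5(a) gives $\bar u_j=(\mu_j\bar u_{j+1})^{s_j}$.

Let $J$ be the first index with $2^{-J}\bar u_J\le8$. For $j\le J$, put
$$u_j=\max\{8,2^{-j}\bar u_j\},\qquad w_j=u_j/N_j .$$
For $j<J$, the bounds $\bar u_{j+1}\le2^{j+1}u_{j+1}$ and $s_j\le1/2$ give
$$u_j\le2^{(1-j)/2}(\mu_ju_{j+1})^{s_j}\le\sqrt{2\mu_ju_{j+1}}. \tag{2}$$
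Consequently,
$$w_{j+1}/w_j=\mu_ju_{j+1}/u_j\ge2\sqrt{\mu_j}. \tag{3}$$
If $J\ge1$, then (2) also gives $8<u_{J-1}\le4\sqrt{\mu_{J-1}}$, so $\mu_{J-1}>4$.

**Step 2: the matrix.** We describe $H$ as a weighted bipartite graph on rows and columns. Level $j\le J$ has $N_j$ nodes of weight $w_j$. Even levels are rows, and odd levels are columns.

For $j<J$, make each node of level $j+1$ the parent of $\mu_j$ nodes of level $j$. Join each child to its parent by an entry $w_j$. Give each node of level $J$ a new partner of the opposite type and of weight $w_J$. Join the two by an entry $w_J$, and declare each to be the parent of the other. Every node now has one parent, and the entry joining it to that parent equals its own weight.

Build a second, disjoint cascade with rows and columns exchanged, and with $(a',\lambda,U')$ exchanged with $(b',\kappa,V')$. Its level $0$ consists of $N$ columns of weight $\tilde w_0\ge V'(N)/N$.

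Join the two levels $0$ by a perfect matching with entries $z=K'/(2N)$. Lemma 5(b) gives $z\le\frac12\min\{w_0,\tilde w_0\}$. Pairing $H$ with the partial permutation matrix of this matching gives
$$\|H\|_*\ge K'/2 .$$

**Step 3: placement in blocks.** If $j+2\le J$, then $\bar u_j,\bar u_{j+1}>1$. This forces $a'b'\ge2$ and $N_j,N_{j+1}\ge2$, so $N_{j+2}\le N_j/2$. Each cascade therefore has at most $5N$ nodes, including partners. Together they have at most $10N\le\lfloor d/2\rfloor$ nodes.

Call nodes with the same parent siblings. A group of sibling rows has at most $a'\le a$ members, unless it consists of a level $J-1$ group together with a partner. In that case $a'\ge\mu_{J-1}>1$, so its size is at most $a'+1\le a$. Place each group in consecutive positions of the cyclic list, and treat the columns likewise. Siblings then lie in distinct blocks.

**Step 4: lower bounds on the factors.** Let $I$ be the set of occupied rows in one block, and write $w(i)$ for the weight of node $i$. Decompose
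$$\operatorname{diag}(w(i))^{-1}H_{I,:}=P+F,$$
where row $i$ of $P$ has a single $1$, at the parent of $i$. By Step 3, $P$ has orthonormal rows.

Each row of $F$ has norm at most $1/2$, by (3) or by the bound on $z$. Each column of $F$ has at most two nonzero entries, one at its parent and one on its matching edge. By Cauchy–Schwarz, $\|F^\top v\|^2\le\|v\|^2/2$. Hence $\|(P+F)^\top v\|\ge\|v\|/4$, and
$$H_{I,:}H_{I,:}^\top\succeq\tfrac1{16}\operatorname{diag}(w(i)^2).$$
The same holds for column blocks. Lemma 1(c), applied on the occupied rows and columns, gives
$$\Phi_0(H)\le4\sum_{i,i'}H_{ii'}^2\,w(i)^{-2p}w(i')^{-2q}. \tag{4}$$

**Step 5: summing.** Let $r=2q$ if level $j$ consists of rows, and $r=2p$ otherwise. Then $s_j=r/(1+r)$ and $r\le1$. By (2), the edges between levels $j$ and $j+1$ contribute
$$u_j(w_j/w_{j+1})^r=\big[u_j(\mu_ju_{j+1})^{-s_j}\big]^{1+r}\le2^{1-j/2}$$
to the sum in (4). In each cascade these terms total less than $7$, and the partner edges contribute $u_J=8$. The matching contributes $Nz^2w_0^{-2p}\tilde w_0^{-2q}\le1/4$.

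Thus $\Phi_0(H)\le121$, and $\|H\|_*/\Phi_0(H)\ge K'/242\ge K/3200$. ∎

### B.4 Proof of Lemma 4

Put $a_0=\lceil a/2\rceil$ and $b_0=\lceil b/2\rceil$. Let $x$ and $y$ be the unit vectors with equal positive entries on the last $a_0$ listed rows and the last $b_0$ listed columns, and let $Z=xy^\top$.

Let $H$ be supported on the first $\lfloor d/2\rfloor$ listed rows and columns. Then $H$ and $Z$ occupy disjoint rows and columns, so the factors of $G=H+\rho Z$ split as direct sums. The nonzero entries of $x$ lie in distinct blocks, as do those of $y$. Hence
$$D_\varepsilon(G)=D_\varepsilon(H)+hZ,\qquad h=\rho\,(\rho^2/a_0+\varepsilon)^{-p}(\rho^2/b_0+\varepsilon)^{-q}.$$
In particular, $\Phi_\varepsilon(G)=\Phi_\varepsilon(H)+\rho h$. It remains to choose $H$ with $\|H\|_*=c_1\Gamma'\rho$ and $\Phi_\varepsilon(H)\le\rho h$.

**Case (i).** Here $h\ge\Lambda/\sqrt{66}\ge\Lambda/9$. Rescale the matrix of Lemma 3, noting that $\Phi_0$ is homogeneous of degree one. Then
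$$\Phi_\varepsilon(H)\le\Phi_0(H)\le\frac{c_1\Gamma\rho}{c_0K}=\frac{\Lambda\rho}9\le\rho h .$$

**Case (ii).** Here $h\ge\rho/\sqrt{2\varepsilon}$. Let $H$ have $\lfloor d/2\rfloor\ge d/3$ equal entries in distinct rows and columns. Then
$$\Phi_\varepsilon(H)\le\|H\|_F^2/\sqrt\varepsilon\le3c_1^2\rho^2/\sqrt\varepsilon\le\rho h.\qquad∎$$

### B.5 Proof of Theorem 2

**Part (a).** In this part, $\lesssim$ hides constants that depend only on $\nu$. The weights of $G_\tau$ in the factors and in the momentum are
$$w_{t\tau}=\beta_\tau\prod_{j=\tau+1}^t(1-\beta_j),\qquad \omega_{t\tau}=\alpha(1-\alpha)^{t-\tau}.$$
They satisfy
$$\sum_\tau w_{t\tau}=1,\qquad w_{tt}\ge\nu,\qquad \nu\omega_{t\tau}\le w_{t\tau}\le(1-\nu)^{t-\tau},\qquad \Omega_t:=\sum_\tau\omega_{t\tau}\in[\nu,1].$$
Since $M_tM_t^\top\preceq\sum_\tau\omega_{t\tau}G_\tau G_\tau^\top$, and similarly on the right, Lemma 1(b) gives
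$$\|\mathcal Q_t(M_t)\|_{\rm sp}\le\Lambda/\sqrt\nu,\qquad \|\mathcal Q_t(G_t)\|_{\rm sp}\le\Lambda/\sqrt\nu. \tag{5}$$

For fixed $t$, put $E_\tau=\sqrt{w_{t\tau}}(G_\tau-G_t)$, and define
$$e_t=\sum_\tau\|E_\tau\|_*,\qquad \xi_t=\|G_t-\nabla f(X_t)\|_*,\qquad \Phi_t=\langle G_t,\mathcal Q_t(G_t)\rangle .$$
Assumptions 2 and 3, together with (5), give
$$\mathbb Ee_t\le\sum_{j\ge0}(1-\nu)^{j/2}\big(2\sigma+j\ell\theta\Lambda/\sqrt\nu\big)\lesssim\sigma+\ell\theta\Lambda. \tag{6}$$

We have $L_t\preceq2\mathcal P_{k_1}(G_tG_t^\top+\sum_\tau E_\tau E_\tau^\top)$, and the analogous bound for $R_t$. Lemmas 1(c) and 2 therefore give
$$\|G_t\|_*\le K\big(\sqrt2\,\Phi_t+\Lambda e_t+d\sqrt\varepsilon\big). \tag{7}$$

Next, $\|M_t-\Omega_tG_t\|_*\le e_t/\nu$. Since $\mathcal Q_t$ is self-adjoint, (5) implies
$$\langle\nabla f(X_t),\mathcal Q_t(M_t)\rangle\ge\langle\mathcal Q_t(G_t),M_t\rangle-\Lambda\nu^{-1/2}\xi_t\ge\nu\Phi_t-\Lambda\nu^{-3/2}(e_t+\xi_t).$$
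Insert this into the smoothness inequality $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac\ell2\|Y-X\|_{\rm sp}^2$, and sum over $t$. Using $\gamma_t\in[\nu,1]$ and $\Phi_t\ge0$, we obtain, along every trajectory,
$$\theta\sum_t\Phi_t\lesssim\Delta+\theta\Lambda\sum_t(e_t+\xi_t)+\ell\theta^2\Lambda^2T .$$
Taking expectations and applying (6) and (7) yields
$$\frac1T\sum_t\mathbb E\|\nabla f(X_t)\|_*\lesssim K\Big(\frac\Delta{\theta T}+\ell\theta\Lambda^2+\Lambda\sigma+d\sqrt\varepsilon\Big).$$
The choice of $\theta$ completes the proof.

**Part (b).** Put $\rho=\zeta/8$. We prove the lower bound $c_1\Gamma'\zeta/8$ whenever Lemma 4 applies and $\Gamma'\zeta\le\sqrt{\ell\Delta}$. The hypotheses of (b) give case (i) with $\Gamma'=\Gamma$.

Take $G,H,Z,h$ from Lemma 4, and put
$$\rho'=\Phi_\varepsilon(G)/h\in[\rho,2\rho],\qquad \bar G=G-\rho'Z,\qquad g=\|\bar G\|_* .$$
Then $\langle\bar G,D_\varepsilon(G)\rangle=0$, and
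$$g\le2\Gamma'\rho\le\tfrac14\sqrt{\ell\Delta},\qquad \rho'\le\tfrac12\max\{\sqrt{\ell\Delta/T},\sigma\}.$$

Translate so that $X_1=0$, and run the scalar rule on the constant input $G_t=G$. Because $\beta_1=1$, the factors never change, and $M_t$ is a multiple of $G$. All resulting points $X_1,\dots,X_T$ are therefore multiples of $D_\varepsilon(G)$, so $\langle\bar G,X_t\rangle=0$. We construct an instance whose oracle returns $G$ at these points.

Let $f_0(X)=\chi(\langle\bar G,X\rangle)$, where
$$\chi'(s)=\big(1-\ell|s|/(2g^2)\big)_+ .$$
This function satisfies Assumption 2 with constant $\ell/2$. Its initial gap is $g^2/\ell\le\Delta/16$, and $\nabla f_0(X_t)=\bar G$.

If $\rho'\le\sigma$, take $f=f_0$ with the oracle $\nabla f(X)+\rho'Z$.

Otherwise $\rho'\le\frac12\sqrt{\ell\Delta/T}$. Take $f(X)=f_0(X)+\psi(\langle Z,X\rangle)$ with exact gradients, where
$$\psi'(s)=\max_{t\le T}\Big(\rho'-\frac\ell2\,|s-\langle Z,X_t\rangle|\Big)_+ .$$
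The added term satisfies Assumption 2 with constant $\ell/2$. Its oscillation is at most $2T\rho'^2/\ell\le\Delta/2$. Its gradient at each $X_t$ is $\rho'Z$.

In both cases Assumptions 1–3 hold, the gradients are bounded, and the oracle returns $G$ at every $X_t$. By induction, these points are the actual iterates. Each true gradient equals $\bar G$ or $G$, so its nuclear norm is at least $\|H\|_*=c_1\Gamma'\zeta/8$. ∎

### B.6 Proof of Theorem 3

When $a=b$, every $\varepsilon$ falls under a case of Lemma 4 with $\Gamma'=\Gamma_*$. The argument of Appendix B.5(b) then gives the lower bound.

Theorem 2(a) with $\nu=1$ and $\varepsilon=0$ attains the factor $\Gamma$. To attain $\sqrt d$, take $\alpha=\beta_t=\gamma_t=1$, $\varepsilon=2\ell\Delta$ and $\theta=\sqrt\varepsilon/\ell$. As long as $f(X_t)\le f(X_1)$, we have $\|G_t\|_F^2\le\varepsilon$. The spectrum of $\mathcal Q_t$ then lies in $[(2\varepsilon)^{-1/2},\varepsilon^{-1/2}]$, and
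$$f(X_{t+1})\le f(X_t)-\tfrac\theta2\langle G_t,\mathcal Q_t(G_t)\rangle\le f(X_t)-\frac{\|G_t\|_F^2}{2\sqrt2\,\ell}.$$
By induction this holds for all $t$. Summing and using $\|G_t\|_*\le\sqrt d\,\|G_t\|_F$ proves the claim. ∎

### B.7 Proof of Theorem 4

Write the rotated matrix as $\sum_ig_iu_iv_i^\top$, where $g_1\ge\dots\ge g_n$ and $(u_i)$, $(v_i)$ are independent Haar bases. Let $L$ and $R$ be its undamped factors. Then
$$\Phi_0=\sum_{g_i,g_j>0}g_ig_j\langle u_i,L^{-p}u_j\rangle\langle v_j,R^{-q}v_i\rangle .$$
Every term is bounded, because $g_i^2u_iu_i^\top\preceq aL$ and $g_i^2v_iv_i^\top\preceq aR$. Changing the sign of $u_i$ leaves $L$ unchanged, so the terms with $i\ne j$ have mean zero.

Put $r=\lfloor k/2\rfloor$, $\tau^2=\frac1n\sum_{j>r}g_j^2$ and $\omega_i^2=g_i^2/a+\tau^2$. Fix $i$ with $g_i>0$, and let $S=\{1,\dots,r\}\setminus\{i\}$. Let $\Pi$ project onto the orthogonal complement of all block components of the vectors $u_j$, $j\in S$. It is block diagonal and has rank at least $n/2$. Put $y=\Pi u_i$.

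Given $(u_j)_{j\in S}$, the vector $u_i$ is uniform on the sphere of a subspace that contains the range of $\Pi$ and has dimension $n'\in[n/2,n]$. The second and fourth moments of the uniform distribution on this sphere give
$$\mathbb E\langle u_i,y\rangle\ge\tfrac12,\qquad \mathbb E\sum_I\langle y_I,u_i\rangle^2=\mathbb E\sum_I\|y_I\|^4\le\frac{3ak^2}{n'^2}\le\frac{12}a .$$
For $j\in S$ we have $\langle y_I,u_j\rangle=0$. For $j\notin S\cup\{i\}$, conditioning also on $u_i$ gives $\mathbb E\sum_I\langle y_I,u_j\rangle^2\le1/(n'-1)\le4/n$. Hence $\mathbb E\langle y,Ly\rangle\le12\omega_i^2$.

By Cauchy–Schwarz and Jensen's inequality, using $\|y\|\le1$,
$$\tfrac14\le\mathbb E\langle u_i,L^{-p}u_i\rangle\cdot\mathbb E\langle y,L^py\rangle\le(12\omega_i^2)^p\,\mathbb E\langle u_i,L^{-p}u_i\rangle .$$
The same bound holds on the right with $q$. By independence,
$$\mathbb E\Phi_0\ge\Sigma/56,\qquad \Sigma:=\sum_{g_i>0}g_i^2/\omega_i .$$

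We claim that $n\tau\le3\Sigma$, and we may assume $\tau>0$. If $g_{r+1}^2\ge a\tau^2$, each of the first $r+1\ge k/2$ terms of $\Sigma$ is at least $a\tau/\sqrt2$. Otherwise the terms with $i>r$ sum to at least $n\tau/\sqrt2$. This proves the claim.

Finally, Cauchy–Schwarz gives
$$\|G\|_*^2\le\Sigma\sum_i\omega_i\le\Sigma(\|G\|_*+3\Sigma).$$
Thus $\|G\|_*\le3\Sigma\le168\,\mathbb E\Phi_0$. The bound on $\mathbb E[1/\delta]$ follows from Lemma 1(b). ∎
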